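# On the patterns that occur in optimizers of Marton's inner bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In evaluating Marton's inner bound one may take the input to be a function $X=f(U,V)$ of the auxiliary random variables. The search is usually shortened by showing that certain patterns, such as XOR and AND, cannot occur in an optimal $f$. We determine which patterns can be excluded as subtables. For each weighted sum-rate $\alpha R_1+R_2$ with $\alpha\ge1$, and for channels with positive transition probabilities and distinguishable inputs, a table occurs inside some optimal mapping if and only if each entry is the unique maximizer of a row score plus a column score. Every such table, bordered by one new row and one new column, is the essentially unique optimal mapping for an open set of channels. Thus the known generalization of the XOR case is the only local obstruction. We also show that two known conditions on the whole mapping are sharp. At a fixed input distribution, the exclusion of the binary AND mapping fails for every $\alpha>1$, and for $|\mathcal X|=5$ or $|\mathcal X|\ge7$ both auxiliaries may need $|\mathcal X|$ values.

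## I. Introduction

A two-receiver discrete memoryless broadcast channel [1] is a transition law $\mathfrak q(y,z|x)$ on finite alphabets, over which a sender transmits one private message to each receiver. We study the following achievable region [2].

**Bound 1 (Marton).** A rate pair is achievable if, for some $(U,V,W)\to X\to(Y,Z)$,
$$
\begin{aligned}
R_1&<I(U,W;Y),\qquad R_2<I(V,W;Z),\\
R_1+R_2&<\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\end{aligned}
$$

For $\alpha\ge1$, the supremum $M_\alpha$ of $\alpha R_1+R_2$ over this region is the maximum of
$$
\min\{I(W;Y),I(W;Z)\}+(\alpha-1)I(W;Y)+\alpha I(U;Y|W)+I(V;Z|W)-I(U;V|W).\tag{1}
$$
Given $W=w$, a maximizer of (1) must achieve
$$
T_\alpha(X):=\max_{p(u,v|x)}J,\qquad J:=\alpha I(U;Y)+I(V;Z)-I(U;V),
$$
at the input law $p(x|w)$. These maxima are attained with $|\mathcal U|,|\mathcal V|\le|\mathcal X|$ and with $X$ a function of the auxiliaries [3]. If $X=f(U,V)$ in a law achieving $T_\alpha(X)$, we call $f$ an *extremal mapping* and view it as a table with rows $u$ and columns $v$.

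Throughout, logarithms are natural, auxiliary alphabets are finite, and auxiliary values of probability zero are deleted. A channel is *positive* if all $\mathfrak q(y|x)$ and $\mathfrak q(z|x)$ are positive. It is *irreducible* if no two inputs have the same pair of output laws.

### A. Known restrictions on the mapping

Nair, Wang and Geng [4] proved that $T_1(X)=\max\{I(X;Y),I(X;Z)\}$ for binary $X$, by eliminating the mappings $U\oplus V$ and $U\wedge V$. For $\alpha=1$ both steps have been extended to larger alphabets.

- Gohari, El Gamal and Anantharam [5] extended the XOR case. The vector that counts the symbols in each row and column of an extremal mapping is not a convex combination of the vectors of other tables.
- Gohari, Nair and Anantharam [6, Theorem 2] extended the AND case. No symbol fills both an entire row and an entire column. They proposed the elimination of classes of mappings as a route to understanding Bound 1.

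Anantharam, Gohari and Nair [7] later showed that $|\mathcal U|+|\mathcal V|\le|\mathcal X|+1$ suffices in Bound 1 for each value of $W$. Gohari, Liu and Nair [8] conjectured that the cells carrying any one symbol can be taken to form a rectangle. Liu and Huang [9] refuted this with two computer-certified ternary examples, both having the table $\left(\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right)$. The same table underlies the proof by Huang, Liu and Liu [10] that Bound 1 can be suboptimal.

### B. Which patterns can be excluded?

These results leave a wide gap between the tables known to be impossible and those known to occur. We ask which tables can appear as a *subtable* of an extremal mapping, that is, as its restriction to some rows and some columns. Write $[a]=\{1,\dots,a\}$.

**Definition 1.** A table $f:[a]\times[b]\to\mathcal S$ with range $\mathcal S$ is *additive* if there are real numbers $\phi(i,x)$ and $\psi(j,x)$ such that, for all $i$ and $j$, the symbol $f(i,j)$ is the unique maximizer of $\phi(i,x)+\psi(j,x)$ over $x\in\mathcal S$.

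AND is additive and XOR is not. The *bordered table* $f^+$ has one more row and one more column, both indexed by $*$ and filled with distinct new symbols:
$$
f^+(i,*)=t_i,\qquad f^+(*,j)=s_j,\qquad f^+(*,*)=c.
$$
For AND this gives
$$
f^+=\begin{pmatrix}0&0&t_1\\0&1&t_2\\s_1&s_2&c\end{pmatrix}.
$$

**Theorem 1.** *Let $\alpha\ge1$, and let $f$ be an $a\times b$ table with $a,b\ge2$. The following are equivalent.*

1. *$f$ is a subtable of an extremal mapping for $T_\alpha$ on some positive irreducible channel.*
2. *$f$ is additive.*
3. *There is a nonempty open set of positive channels, whose inputs are the symbols of $f^+$, each of which has a strictly positive law $P^\circ$ on the cells of $f^+$ with the following property. Every maximizer of (1) satisfies $X=f^+(\hat U,\hat V)$, where $\hat U$ is a function of $(U,W)$, $\hat V$ is a function of $(V,W)$, and $(\hat U,\hat V)\sim P^\circ$ is independent of $W$. The pair $(\hat U,\hat V)$ with constant $W$ is itself a maximizer.*

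*In 3), the open set can be chosen so that $P^\circ(i,j)$ is arbitrarily close to $1/(4ab)$ for all $(i,j)\in[a]\times[b]$.*

The implication 1) ⇒ 2) is essentially the condition of [5]. Our contribution is the converse, which shows that no other subtable can be forbidden. In particular, a channel can force its optimizer to spend about a quarter of its probability on an AND pattern.

### C. Conditions on the whole mapping

The AND condition of [6] and the cardinality bounds concern the whole table, so Theorem 1 does not decide whether they can be strengthened. Two natural strengthenings fail.

The inequality $T_\alpha(X)\le\max\{\alpha I(X;Y),I(X;Z)\}$ for binary $X$ was shown in [6] to hold for $\alpha\le1$, with a numerical counterexample at $\alpha\approx3.43$. The threshold is exactly $1$.

**Theorem 2.** *For every $\alpha>1$ there are a positive binary-input channel and an input law for which $T_\alpha(X)>\max\{\alpha I(X;Y),I(X;Z)\}$, and every extremal mapping with binary $U,V$ is AND up to relabelling.*

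By [4], when $|\mathcal X|=2$ the bound $|\mathcal U|+|\mathcal V|\le|\mathcal X|+1$ of [7] holds for $T_1(X)$ at every input law. For larger alphabets this can fail as badly as [3] permits.

**Theorem 3.** *For $n=5$ and for every $n\ge7$ there is a channel with $n$ inputs such that, at the uniform input law, every $p(u,v|x)$ achieving $T_1(X)$ has $|\mathcal U|\ge n$ and $|\mathcal V|\ge n$.*

Theorem 1 is proved in Sections II and III. Theorems 2 and 3 are proved in the Appendix.

## II. Necessary conditions

A subtable of an additive table is additive, so the next lemma gives 1) ⇒ 2). The argument is that of [5], written in dual form and for general $\alpha$.

**Lemma 1.** *On a positive irreducible channel every extremal mapping is additive.*

*Proof.* Every cell has positive probability. Otherwise, move mass $\eta$ from an occupied cell to an empty one, keeping its symbol. Then $H(U,V)$ increases by $\eta\log(1/\eta)+O(\eta)$, while the other entropies in $J$ change by $O(\eta)$.

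Suppose the strict linear inequalities in Definition 1 have no solution. By Gordan's theorem, a nontrivial nonnegative combination of their linear forms vanishes. Call its coefficients $\omega(u,v,x)$, for $x\ne f(u,v)$. In each cell $(u,v)$, relabel mass $\eta\,\omega(u,v,x)$ from $f(u,v)$ to $x$, with $\eta$ small. This preserves $p(u,v)$, $p(u,x)$ and $p(v,x)$, so the new law is optimal too. Some cell now carries two symbols $x\ne x'$.

Suppose $Y$ distinguishes $x$ from $x'$. Let a fair bit $N$, independent of $(U,V)$, shift a small mass from $x$ to $x'$ or from $x'$ to $x$ within that cell. Replacing $U$ by $(U,N)$ strictly increases $I(U;Y)$ and preserves $p(x)$, $I(V;Z)$ and $I(U;V)$. This contradicts optimality. If only $Z$ distinguishes the two symbols, append $N$ to $V$ instead. ∎

## III. Sufficient conditions

The implication 3) ⇒ 1) holds because irreducible channels are dense. It remains to prove 2) ⇒ 3).

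We first build a channel whose optimal table has an $a\times b$ block filled with a single symbol $o$. We then split $o$ into nearly identical symbols, one for each element of $\mathcal S$. Their small differences decide which symbol each cell of the block prefers.

### A. The channels

Fix $0<\theta\le\frac12$ and put $\tau=\theta/\alpha$. Let $\bar X=o$ if $X\in\mathcal S$, and $\bar X=X$ otherwise. The output alphabets are $[a]\cup\{o,e,*\}$ and $[b]\cup\{o,e,*\}$. The *limiting channel* $\mathfrak q_0$ is as follows.

| $\bar X$ | $Y$ | $Z$ |
|---|---|---|
| $o$ | $o$ with probability $\tau$, else $e$ | $o$ with probability $\theta$, else $e$ |
| $t_i$ | $i$ with probability $\tau$, else $e$ | $*$ |
| $s_j$ | $*$ | $j$ with probability $\theta$, else $e$ |
| $c$ | $*$ | $*$ |

Let $\phi,\psi$ be scores for $f$. For $x\in\mathcal S$ and a constant $\Lambda$, set
$$
\alpha g(i,x)=\phi(i,x)+\frac{\Lambda-\sum_{i'}\phi(i',x)}{a-1},\qquad
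g'(j,x)=\psi(j,x)+\frac{\Lambda-\sum_{j'}\psi(j',x)}{b-1}.
$$
Take $\Lambda$ large enough that $g,g'>0$. These numbers satisfy
$$
\alpha\sum_{i'\ne i}g(i',x)=\Lambda-\phi(i,x),\qquad \sum_{j'\ne j}g'(j',x)=\Lambda-\psi(j,x).\tag{2}
$$

Obtain $\mathfrak q_\delta$ from $\mathfrak q_0$ by letting each $x\in\mathcal S$ produce $Y=i$ with probability $\delta g(i,x)$ and $Z=j$ with probability $\delta g'(j,x)$. This mass is taken from the output $e$.

Let $\mathcal O_\delta$ be the set of channels whose marginal transition probabilities all exceed $\delta^3$ and differ from those of $\mathfrak q_\delta$ by less than $\delta^2$. This set is open, and it is nonempty for small $\delta$.

We use $o,c,t_i,s_j$ also for the probabilities of these values of $\bar X$, and put $t=\sum t_i$ and $s=\sum s_j$. Let $P^*$ be the law on the cells of $f^+$ that is uniform on each of $[a]\times[b]$, $[a]\times\{*\}$ and $\{*\}\times[b]$, and satisfies
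$$
t=a^\theta o,\qquad s=b^\theta c,\qquad \Big(\frac{o+t}{s+c}\Big)^{\alpha}=\frac{1+a^\theta}{1+b^\theta}.\tag{3}
$$
Let $p^*$ be the resulting law of $\bar X$. As $\theta\to0$, we have $P^*(i,j)\to1/(4ab)$.

### B. Proof of Theorem 1

Let $L$ be expression (1) with the minimum replaced by the average of its two terms. Then $L$ dominates (1), and its maximum $L^*$ is attained, by the cardinality arguments of [3]. For an input law $r$ and a law $P(u,v,x)$, define
$$
\Psi=(\alpha-\tfrac12)I(X;Y)+\tfrac12I(X;Z),
$$
$$
G_r(P)=J(P)+(\alpha-\tfrac12)D(P_Y\|r_Y)+\tfrac12D(P_Z\|r_Z).
$$
Thus $G_r$ is $J-\Psi$ plus the tangent plane of $\Psi$ at $r$. If $X\sim r$ and $P_w$ denotes the law given $W=w$, then
$$
L=\sum_wp(w)G_r(P_w)=\Psi(r)+\sum_wp(w)(J-\Psi)(P_w).\tag{4}
$$

Take a maximizer of $L$ on a positive channel. Adding a new value of $W$ with probability $\eta$ and conditional law $P$ gives the value $(1-\eta)L^*+\eta G_r(P)-O(\eta^2)$. Hence $\max G_r=L^*$, and by (4) every $P_w$ maximizes $G_r$.

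We use two lemmas, proved below.

**Lemma 2.** *There is a convex neighbourhood $\mathcal N$ of $P^*$, consisting of positive laws on the cells of $f^+$, on which $J-\Psi$ is strictly concave for all channels sufficiently close to $\mathfrak q_0$.*

**Lemma 3.** *Let $\mathcal N$ be any neighbourhood of $P^*$. For all small $\delta$ and all channels in $\mathcal O_\delta$ the following holds. If $r$ is the input law of a maximizer of $L$ and $P$ maximizes $G_r$, then under $P$ we have $X=f^+(\hat U,\hat V)$, for functions $\hat U$ of $U$ and $\hat V$ of $V$ whose joint law lies in $\mathcal N$.*

Apply Lemma 3 to each $P_w$. We claim that replacing $U$ by $\hat U$ does not decrease $J$. For $\alpha=1$ this is [6, Lemma 1]. In general the change in $J$ is $I(U;V|\hat U)-\alpha I(U;Y|\hat U)$.

All symbols in a row of $f^+$ produce one common output, $e$ or $*$, with probability at least $1-\tau-O(\delta)$. Given $\hat U$, the channel to $Y$ is therefore a degraded erasure channel, and
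$$
\alpha I(U;Y|\hat U)\le(\theta+O(\delta))\,I(U;X|\hat U)\le I(U;V|\hat U).
$$
The last step uses that $X$ is a function of $(\hat U,V)$. This proves the claim, and the same argument then replaces $V$ by $\hat V$.

For each $w$, the law of $(\hat U,\hat V)$ thus maximizes $G_r$ on $\mathcal N$. By Lemma 2 it is the same law $P^\circ$ for every $w$. Its input law is therefore $r$, and
$$
M_\alpha\le L^*=G_r(P^\circ)=J(P^\circ)\le M_\alpha .
$$
So every maximizer of (1) maximizes $L$ and has the asserted form.

The law $P^\circ$ maximizes the strictly concave function $J=(J-\Psi)+\Psi$ on $\mathcal N$, so it does not depend on the maximizer chosen. Taking $\theta$ small and then $\mathcal N$ small gives the last assertion of the theorem. ∎

*Remark 1.* For $\alpha=1$, $G_r$ is an instance of the functional in the conjecture of [8]. By Lemma 3, every additive table in which some symbol does not occupy a rectangle gives a counterexample, without numerical computation.

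### C. The limiting channel

In this subsection the channel is $\mathfrak q_0$. Let $E$ and $F$ be the indicators of $Y=*$ and $Z=*$; both are functions of $\bar X$. Define $\tilde Y$ like $Y$ but with $\theta$ in place of $\tau$, and independent of $Z$ given $X$. Then
$$
\alpha I(U;Y)=(\alpha-1)I(U;E)+I(U;\tilde Y).
$$
The chain rule now gives $J=K-\Delta$, where
$$
\begin{aligned}
K&=(\alpha-1)H(E)+I(\bar X;\tilde Y,Z),\\
\Delta&=(\alpha-1)H(E|U)+I(\bar X;\tilde Y,Z|U,V)+I(U;V|\tilde Y,Z)\\
&\qquad+I(U;Z|\tilde Y)+I(V;\tilde Y|Z).
\end{aligned}\tag{5}
$$
For $\alpha=1$, $\Delta$ is the slack in Sato's cooperative bound [11].

Write $h(m_1,\dots,m_k)=-\sum_l m_l\log\big(m_l/\sum_{l'} m_{l'}\big)$. Direct computation gives
$$
K=(\alpha-1)h(o+t,s+c)+h(o,t,s,c)+\theta h(t_1,\dots,t_a)+\theta h(s_1,\dots,s_b),
$$
$$
\begin{aligned}
2(K-\Psi)={}&(1-2\theta+\tau)h(o,t)+(1-\theta)h(o,s)+h(c,s)+h(c,t)\\
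&+\tau h(t_1,\dots,t_a)+\theta h(s_1,\dots,s_b).
\end{aligned}
$$

By the first formula and (3), $p^*$ is the unique maximizer of $K$. Put $C=K(p^*)$. The tangent plane of $K$ at $p^*$ is constant, so every input law $Q$ satisfies
$$
I_Q(\bar X;\tilde Y,Z)+D(Q_{\tilde YZ}\|P^*_{\tilde YZ})-(\alpha-1)\,\mathbb E_Q\log P^*(E)=C.\tag{6}
$$

Each $h$ is concave, and its Hessian at a positive vector vanishes only along that vector. By the second formula, $K-\Psi$ is therefore concave, with negative definite Hessian inside the simplex of laws of $\bar X$. Together with (4), this gives
$$
L\le K(r),\qquad G_{p^*}(P)=\Gamma(P_{\bar X})-\Delta(P).\tag{7}
$$
Here $\Gamma$ differs from $K-\Psi$ by an affine function, and has its unique maximum, equal to $C$, at $p^*$.

*Proof of Lemma 2.* When $X=f^+(U,V)$, formula (5) reduces to
$$
\Delta=o\,I(U;V|\bar X=o)+(1-\theta)\big[(o+t)I(U;F|E=0)+(o+s)I(V;E|F=0)\big].
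$$
All three mutual informations vanish at $P^*$. Hence $J(P^*)=C$, and the Hessian of $J-\Psi=(K-\Psi)-\Delta$ at $P^*$ is negative semidefinite.

A null direction $d$ must preserve the law of $\bar X$, so it is supported on $[a]\times[b]$ and has sum zero. The second and third mutual informations force its row sums and column sums to vanish. The first then has second derivative proportional to $\sum d_{ij}^2$, so $d=0$. The Hessian is thus negative definite.

For any channel, $J-\Psi$ is a linear function plus a fixed linear combination of terms $\ell\log\ell$. Each $\ell$ is a linear form in the cell probabilities, with nonnegative coefficients that are continuous in the channel. The second derivative $\ell(d)^2/\ell(P)$ is jointly continuous in these coefficients and in $P>0$, with value $0$ at $\ell=0$. So negative definiteness persists near $(P^*,\mathfrak q_0)$. ∎

### D. Proof of Lemma 3

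It suffices to consider an arbitrary sequence $\delta\to0$, with channels $\mathfrak q\in\mathcal O_\delta$ and laws $r,P$ as in the lemma. We show that the representation eventually holds and that the law of $(\hat U,\hat V)$ tends to $P^*$. The auxiliary alphabets may vary along the sequence. The main difficulty is to control rows and columns whose probability tends to zero.

**Step 1: optimality conditions.** Replacing $\mathfrak q$ by $\mathfrak q_0$ changes each conditional output entropy by $o(1)$, uniformly over the auxiliaries. By (7),
$$
C-o(1)\le L^*\le K(r)+o(1).
$$
So $L^*\to C$ and $r_{\bar X}\to p^*$. Since $G_r(P)=L^*$, the second part of (7) gives $P_{\bar X}\to p^*$ and $\Delta(P)\to0$, with $\Delta$ computed for $\mathfrak q_0$.

As in [5], we use the first-order conditions. Put
$$
A_u(x)=\alpha\sum_y\mathfrak q(y|x)\log\frac{P(y|u)}{P(y)},\qquad
B_v(x)=\sum_z\mathfrak q(z|x)\log\frac{P(z|v)}{P(z)},
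$$
$$
\gamma(x)=L^*-(\alpha-\tfrac12)\sum_y\mathfrak q(y|x)\log\frac{P(y)}{r(y)}-\tfrac12\sum_z\mathfrak q(z|x)\log\frac{P(z)}{r(z)}.
$$
The derivative of $G_r$ from $P$ towards each point mass is nonpositive, and these derivatives average to zero under $P$. Hence
$$
\log\frac{P(u,v)}{P(u)P(v)}\ge A_u(x)+B_v(x)-\gamma(x),\quad\text{with equality if }P(u,v,x)>0.\tag{8}
$$

The output probabilities $P(y)$ and $P(z)$ are bounded away from zero. So $A_u$ and $B_v$ are uniformly bounded above, and $\gamma(x)\to C$. By (8) there is a constant $\kappa$ such that
$$
P(u,v)\le\kappa P(u)P(v).\tag{9}
$$

**Step 2: most rows and columns resemble those of $P^*$.** Let $\mu_{\bar x}$ and $\nu_{\bar x}$ be the laws of $U$ and $V$ given $\bar X=\bar x$. Write $\approx$ when the total variation distance tends to zero.

Apply Pinsker's inequality to the last two terms of (5), with the conditioning output equal to $*$ or $e$. This gives
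$$
\mu_{s_j}\approx\mu_c,\qquad \mu_o\approx\frac1a\sum_i\mu_{t_i},\qquad
\nu_{t_i}\approx\nu_c,\qquad \nu_o\approx\frac1b\sum_j\nu_{s_j}.\tag{10}
$$
The output pairs $(i,*)$ and $(*,*)$ identify $t_i$ and $c$. Since $I(U;V|\tilde Y,Z)\to0$, the laws of $(U,V)$ given these symbols are $\approx\mu_{t_i}\times\nu_c$ and $\approx\mu_c\times\nu_c$.

Distinct values of $\bar X$ have distinct output laws. So $I(\bar X;\tilde Y,Z|U,V)\to0$ implies, by compactness, that $H(\bar X|U,V)\to0$. It follows that $\mu_{t_1},\dots,\mu_{t_a},\mu_c$ are asymptotically mutually singular.

We can therefore give each $u$ a label $\hat u\in[a]\cup\{*\}$ so that each of these measures gives mass $1-o(1)$ to its own label. By (10), the law of $\hat U$ tends to the row marginal of $P^*$, and
$$
P(u,\bar x)\approx P(u)P^*(\bar x|\hat u).
$$
Thus $P(\bar x|u)-P^*(\bar x|\hat u)\to0$ uniformly, outside an exceptional set of rows of total probability $o(1)$. The same holds for columns, with labels $\hat v$.

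**Step 3: all rows and columns do.** Take any sequence of rows $u$. Pass to a subsequence along which the law of $(\hat V,\bar X)$ given $u$ tends to some $Q$. Averaging the equality in (8) over this row gives
$$
D(P_{V|u}\|P_V)=\alpha D(P_{Y|u}\|P_Y)+\mathbb E[B_V(X)-\gamma(X)\mid u].
$$

By data processing, the left side has lower limit at least $D(Q_{\hat V}\|P^*_{\hat V})$. By (9), the exceptional columns have conditional probability $o(1)$. For the other columns,
$$
\limsup B_v(x)\le\sum_z\mathfrak q_0(z|x)\log\frac{P^*(\hat v|z)}{P^*(\hat v)}
$$
uniformly, where the right side may be $-\infty$. Since $B_v$ is bounded above, we obtain
$$
C\le\alpha D(Q_Y\|P^*_Y)+\mathbb E_Q\log\frac{P^*(\hat V|Z)}{Q(\hat V)}.\tag{11}
$$

The first term equals $(\alpha-1)D(Q_E\|P_E^*)+D(Q_{\tilde Y}\|P^*_{\tilde Y})$. The second is at most $I_Q(\hat V;\tilde Y,Z)$. Substituting (6) for $C$ gives
$$
I_Q(\bar X;\tilde Y,Z|\hat V)+D(Q_{Z|\tilde Y}\|P^*_{Z|\tilde Y}\,|\,Q_{\tilde Y})\le0.\tag{12}
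$$

Under $Q$, therefore, $\bar X$ is a function of $\hat V$. The expectation in (11) is finite, so each of $t_1,\dots,t_a,c$ forces $\hat V=*$. At most one of these symbols can then have positive mass. The divergence in (12) also vanishes, which has two consequences.

- If $Q(E=0)>0$, conditioning on $\tilde Y=e$ gives $\sum_iQ(t_i)=a^\theta Q(o)>0$.
- If $Q(E=1)>0$, conditioning on $\tilde Y=*$ gives $Q(\bar x|E=1)=P^*(\bar x|E=1)$, so $Q(c)>0$.

Exactly one of these cases occurs, and hence $Q_{\bar X}=P^*(\cdot|\hat u)$ for some $\hat u$.

For a sequence of columns, use the identity
$$
\alpha\,\mathbb E\Big[\log\frac{P^*(\hat u|Y)}{P^*(\hat u)}\,\Big|\,\bar x\Big]
=\mathbb E\Big[\log\frac{P^*(\hat u|\tilde Y)}{P^*(\hat u)}-(\alpha-1)\log P^*(E)\,\Big|\,\bar x\Big].
$$
Both sides are $-\infty$ unless $\bar x$ occurs in row $\hat u$. The analogue of (11) becomes
$$
C\le D(Q_Z\|P_Z^*)+\mathbb E_Q\log\frac{P^*(\hat U|\tilde Y)}{Q(\hat U)}-(\alpha-1)\,\mathbb E_Q\log P^*(E).
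$$
With (6), this gives (12) with $\hat V$ replaced by $\hat U$ and with $\tilde Y,Z$ interchanged. The rest of the argument is symmetric.

After relabelling the exceptional rows and columns, the convergence in Step 2 therefore holds uniformly over all rows and all columns.

**Step 4: identifying the table.** If $\bar x$ does not occur in row $\hat u$, then under $\mathfrak q_0$ it can produce an output $y$ with $P^*(y|\hat u)=0$. In that case $A_u(x)\to-\infty$. If $\bar x$ does occur in that row, all such outputs have $\mathfrak q(y|x)=O(\delta)$ and $P(y|u)\ge\delta^3$, so $A_u(x)$ stays bounded. The same holds for $B_v$.

Row $\hat u$ and column $\hat v$ have exactly one value of $\bar X$ in common. By (8), a cell uses only symbols that maximize $A_u+B_v-\gamma$. So, eventually, the border cells carry the symbols prescribed by $f^+$, and all other cells carry symbols of $\mathcal S$.

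Now let $\hat u=i\in[a]$ and $\hat v=j\in[b]$. Row $u$ contains only $t_i$ and symbols of $\mathcal S$, each of these two kinds with probability bounded below. Hence $P(y|u)$ is bounded below for $y\in\{o,e,i\}$, and $P(i'|u)=\Theta(\delta)$ for $i'\in[a]\setminus\{i\}$. The output $*$ contributes $O(\delta^2\log(1/\delta))$ to $A_u(x)$ for $x\in\mathcal S$. Thus
$$
A_u(x)=\kappa_u-\alpha\delta\log\frac1\delta\sum_{i'\ne i}g(i',x)+O(\delta),\qquad x\in\mathcal S,
$$
where $\kappa_u$ does not depend on $x$ and the error is uniform.

A similar expansion holds for $B_v$, and $\gamma$ varies by $O(\delta)$ on $\mathcal S$. By (2),
$$
A_u(x)+B_v(x)-\gamma(x)=\kappa_{uv}+\delta\log\frac1\delta\,\big[\phi(i,x)+\psi(j,x)\big]+O(\delta).
$$
For small $\delta$ the unique maximizer is $f(i,j)$. Hence $X=f^+(\hat U,\hat V)$.

Finally, $P_{\bar X}\to p^*$ determines the limiting masses of the border cells. Given $\bar X=o$, the two labels are asymptotically uniform by (10), and asymptotically independent because $I(U;V|\tilde Y,Z)\to0$. So the law of $(\hat U,\hat V)$ tends to $P^*$. ∎

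## IV. The size of the search space

Theorem 1 also limits how far the search over mappings can be shortened. Fix $\alpha\ge1$. Let $N_n$ be the least size of a list of tables such that every positive irreducible channel with $n$ inputs has a maximizer of (1) that uses only listed tables.

**Corollary 1.** $\ n^2/12-O(n)\le\log_2N_n\le4n^2+O(\log n)$.

*Proof.* By [3] and Lemma 1, the additive tables with at most $n$ rows and $n$ columns suffice. An additive table uniquely maximizes the total score of all cells, and that total depends only on the symbol counts in the rows and columns. These counts therefore determine the table. Each row or column has at most $4^n$ possible count vectors, which gives the upper bound.

For the lower bound, take $a=\lfloor n/6\rfloor$ and $b=n-3a-1$. Let $(m_{ij})$ be a binary $a\times b$ matrix whose first column is all zeros and whose second column is all ones. The table $f(i,j)=(i,m_{ij})$ is additive, with scores
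$$
\phi(i,(i',m))=2\cdot\mathbf 1\{i=i'\},\qquad \psi(j,(i',m))=\mathbf 1\{m=m_{i'j}\}.
$$
Its bordered table has $n$ symbols. By Theorem 1, the list must contain $f^+$, possibly with rows and columns repeated or reordered. The symbols $t_i$ and $s_j$ allow the matrix to be recovered from any such table. Hence $N_n\ge2^{a(b-2)}$. ∎

## V. Conclusion

For positive irreducible channels, the subtables of extremal mappings are exactly the additive tables, for every weight $\alpha\ge1$. Any further restriction valid for all such channels must involve the whole mapping or the size of the input alphabet. We have not classified the tables that are extremal without a border, and Theorem 3 leaves the cases $n=3,4,6$ open. We also do not know whether Marton's bound is tight for the channels constructed here.

## Appendix

### A. Proof of Theorem 2

We use two Z-channels. The auxiliaries are a correlated variant of the independent encoding in [12].

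Fix $\mathrm P(X=1)=p\in(0,1)$. Both outputs are binary and equal $0$ when $X=0$. Write $y=\mathrm P(Y=1)$ and $z=\mathrm P(Z=1)$. Given $0<z<p$, choose $y\in(0,z)$ so that $\alpha I(X;Y)=I(X;Z)$. Take $z$ small enough that $\alpha y<p$.

For $s\in[p,1]$ define $(U,V)$ as follows. Given $Z=1$, set $U=V=1$. Given $Z=0$, let $U$ and $V$ be independent bits with means $\frac{s-z}{1-z}$ and $\frac{p-z}{s-z}$. Put $X=U\wedge V$. Then $(X,Z)$ has the required law, $(U,V)\to X\to Z$ is a Markov chain, and $\mathrm P(U=1)=s$.

Since $I(U;V|Z)=0$, we have $I(U;Z)+I(V;Z)-I(U;V)=I(X;Z)$. Hence
$$
J=I(X;Z)+d(s),\qquad d(s)=\alpha I(U;Y)-I(U;Z).
$$
Here $d(p)=d(1)=0$, and
$$
d'(s)=\alpha\log(1-y/s)-\log(1-z/s).
$$
The ratio $\log(1-z/s)/\log(1-y/s)$ is a quotient of power series in $1/s$ whose coefficient ratios $(z/y)^k$ increase. It is therefore strictly decreasing in $s$. So $d'$ changes sign exactly once, from positive to negative, and $d>0$ on $(p,1)$. This proves the strict inequality.

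Perturb the channel slightly to make it positive. The strict inequality persists, and both inputs still give $Y=0$ with probability greater than $1-1/\alpha$. Comparison with an erasure channel gives $\alpha I(U;Y)\le I(U;X)$ for every $U$.

It follows that $J\le I(X;Z)$ if $X$ is a function of $V$ alone. By data processing, $J\le\alpha I(X;Y)$ if $X$ is a function of $U$ alone. Lemma 1 excludes XOR, so only AND and its relabellings remain. ∎

### B. Proof of Theorem 3

Let $X$ be uniform on $\mathbb Z_n$. Put $\mathcal A=\{0,1\}$ and
$$
\mathcal B=\{0,2,\dots,n-3\}\ \ (n\text{ odd}),\qquad \mathcal B=\{0,2,\dots,n-6,\ n-3\}\ \ (n\text{ even}).
$$
The cyclic gaps of $\mathcal B$ are a nonempty run of 2s followed by one or two 3s. Its $n$ translates are therefore distinct maximal independent sets of the $n$-cycle. For $x\ne x'$ we have two facts.

(i) The set $(x+\mathcal B)\cup(x'+\mathcal B)$ contains a translate of $\mathcal A$. This follows from maximality.

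(ii) The set $(x+\mathcal A)\cup(x'+\mathcal A)$ contains two points of some translate of $\mathcal B$. Indeed, with $d=x'-x$, one of $d-1,d,d+1$ is a nonzero element of $\pm\mathcal B$.

With probability $1-\epsilon$ let $Y=X$, and otherwise let $Y-X$ be uniform on $\mathcal A\setminus\{0\}$. Define $Z$ in the same way from $\mathcal B$. For $\alpha=1$ the chain rule gives
$$
\log n-J=I(U;X|Y)+I(V;X|Z)+I(U;V|X)+H(X|U,V).\tag{13}
$$

**The minimum of (13) is $o(\epsilon\log(1/\epsilon))$.** Let $U=X-N$ and $V=X-N'$, where $X,N,N'$ are independent. Each of $N,N'$ is zero with probability $1-\eta$, and is otherwise uniform on $\mathcal A\setminus\{0\}$ or $\mathcal B\setminus\{0\}$ respectively. Since $(\mathcal A-\mathcal A)\cap(\mathcal B-\mathcal B)=\{0\}$, the last two terms of (13) vanish.

We have $I(U;X|Y)\le\mathbb E\,D(P_{U|X}\|Q(\cdot|Y))$ for any kernel $Q$. Take $Q(u|y)=(1-\epsilon)P(u|X=y)+\epsilon/n$. Separating the cases $Y=X$ and $Y\ne X$ gives
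$$
I(U;X|Y)\le-\log(1-\epsilon)+\epsilon\log\frac{n}{(1-\epsilon)\eta}+\epsilon\eta\log\frac n\epsilon .
$$
The same bound holds for $I(V;X|Z)$. Since $\eta>0$ is arbitrary, the claim follows.

**Smaller alphabets cannot attain it.** Suppose that, along a sequence $\epsilon\to0$, some optimizer has $|\mathcal U|<n$ or $|\mathcal V|<n$. The reduction in [3, Lemma 1] shrinks one alphabet without enlarging the other, so we may assume that both have size at most $n$.

For each $x$ choose a cell with $P(u_x,v_x|x)\ge n^{-2}$. Since $P(u|Y=x+1)\le P(u|X=x+1)+\epsilon$, data processing gives
$$
I(U;X|Y)\ge\frac\epsilon n\Big(\frac1{n^2}\log\frac1{P(u_x|X=x+1)+\epsilon}-\log2\Big).
$$
The left side is $o(\epsilon\log(1/\epsilon))$. Hence $P(u_x|X=\xi)\ge\epsilon^{o(1)}$ for all $\xi\in x+\mathcal A$. In the same way, $P(v_x|X=\xi)\ge\epsilon^{o(1)}$ for all $\xi\in x+\mathcal B$.

By the pigeonhole principle, $u_x=u_{x'}$ or $v_x=v_{x'}$ for some $x\ne x'$. By (ii) or (i), there are then a cell $(u,v)$ and two distinct inputs $\xi$ for which $P(u|\xi)P(v|\xi)\ge\epsilon^{o(1)}$.

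The bound on $I(U;V|X)$ from (13), with Pinsker's inequality, gives $P(u,v|\xi)\ge\epsilon^{o(1)}$ for both inputs. Thus $H(X|U,V)\ge\epsilon^{o(1)}$, which contradicts the bound on (13). The theorem therefore holds for all sufficiently small $\epsilon$. ∎
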